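\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\emp}{\pi^{\mathrm{emp}}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mfP}{\mathfrak{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
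\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sparse Priors for Distribution Learning:\\
Sharp Rates for Every Bounded Integral Probability Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse priors were proposed by Goyal and P\'oczos to explain why distributions can be learned faster than minimax theory predicts. For a $k$-sparse prior and $n$ samples, they bound the Bayes risk in total variation (TV) by $O(\sqrt{k\log n/n})$ when likelihood ratios are bounded, and they prove a lower bound of $\Omega(\sqrt{k/n})$. We determine the worst-case Bayes risk up to universal constants for every bounded integral probability metric and every sample size, assuming nothing about the prior except sparsity. If $c$ is the constant in the definition of sparsity and $m=\min(n,\lfloor k\log_2c\rfloor)$, the risk is of order $\sqrt{m/n}\,M_m$, where $M_m$ is the minimax risk of learning an arbitrary distribution from $m$ samples. For TV this removes both the logarithm and the likelihood ratio assumption. For the Wasserstein distance on $[0,1]^d$, with $c$ fixed and $n\ge k\ge2$, the rate is $1/\sqrt n$ for $d=1$, $\sqrt{\log k/n}$ for $d=2$, and $\sqrt d\,k^{1/2-1/d}/\sqrt n$ for $d\ge3$. The main tool is an inequality for Rademacher averages: the worst-case normalized average of a class of $2^m$ functions is attained, up to a universal constant, on at most $m$ points.
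\end{abstract}

\section{Introduction}
Minimax rates for learning a distribution on $\R^d$ from $n$ samples have an exponent that shrinks with $d$, even for smooth densities \citep{singh18,liang21}. \citet{gp26} argue that the worst case is the wrong benchmark for generative modeling. They draw the target from a known prior, and call the prior $k$-sparse if every set of distributions has an $\epsilon$ fraction of its mass in a subset whose diameter is smaller by a factor $c\epsilon^{1/k}$. Their main theorem gives a Bayes risk of $O(\sqrt{k\log n/n})$ in the total variation (TV) distance, asymptotically in $n$ and $k$, provided that likelihood ratios are bounded on the support of the prior. They complement it with lower bounds of $\Omega(\sqrt{k/n})$ for TV and, on sample spaces with $k$ well-separated points, for the Wasserstein-1 (W1) distance.

These results leave open whether the logarithm and the likelihood ratio assumption are needed, and how the risk depends on $c$. They also give no upper bound for a prior that is sparse in W1, or in any other integral probability metric (IPM) besides TV. A natural guess is that $\sqrt{k/n}$ is the answer for all bounded IPMs, since this is the rate that testing arguments produce for models of dimension $k$ \citep{lecam73,birge83,baraud24}.

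In this work we show that the guess is right for TV and wrong in general, and we find the correct rate for each IPM. Let $R_n^*(k,c)$ be the largest optimal Bayes risk over priors that are $k$-sparse with constant $c$, and let $M_m$ be the minimax risk of learning a completely arbitrary distribution from $m$ samples. Theorem \ref{thm:main} states that
\begin{align}\label{eq:intro}
    R_n^*(k,c)\asymp\sqrt{\frac mn}\;M_m,\qquad m=\min\big(n,\lfloor k\log_2c\rfloor\big),
\end{align}
with constants that do not depend on the IPM, the sample space, $k$, $c$ or $n$. The learning curve thus has two phases. Up to about $k\log c$ samples, the worst sparse prior is no more useful than having no prior. From that point on, the risk falls as $n^{-1/2}$ from the level it has reached.

\subsection{Summary of Key Contributions}
\begin{enumerate}
    \item \textbf{Sparse Dimension and doubling:} A sparse prior need not be a doubling measure, and its support can be infinite dimensional. Theorem \ref{thm:doubling} shows that at each scale it nevertheless satisfies a doubling inequality around most of its own draws. This lets us count candidates locally, which removes the factor $\log n$.
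    \item \textbf{Lower bounds for every IPM:} Theorem \ref{thm:lower} bounds the Bayes risk from below by a Rademacher average of the function class that defines the IPM. The bound tracks both $k$ and $c$.
    \item \textbf{Upper bounds for every IPM:} Theorem \ref{thm:upper} matches this lower bound, and also allows the prior to be misspecified. Its main ingredient is Theorem \ref{thm:few}, which controls the Rademacher average of $2^m$ functions on any number of points by averages on at most $m$ points. A union bound in its place would lose a power of $k$ for W1.
    \item \textbf{Comparison of bounds:} The bounds agree up to a universal constant, without any asymptotics. Corollary \ref{cor:tv} gives the rate $\min(1,\sqrt{k\log c/n})$ for TV. Corollary \ref{cor:w1} gives the rate for W1 on the cube, including its dependence on $d$. One sampling algorithm attains \eqref{eq:intro} without knowing $k$, $c$ or the metric.
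\end{enumerate}

\subsection{Related Work}
\textbf{Learning under a Non-Parametric Prior.}
The closest work is \citet{gp26}, whose model and definition of sparsity we use. Their upper bound rests on the posterior contraction theory of \citet{ggv00}. They relax the likelihood ratio assumption to a bound of $o(n)$ on a high-probability part of the sample space, but do not remove it. \citet{birge15} and \citet{baraud24} obtain non-asymptotic bounds from ratios of prior masses of concentric balls, and the latter treats IPMs of bounded function classes. Theorem \ref{thm:doubling} connects sparsity to such ratios. Bounds that use only these ratios and the range of the test functions cannot give \eqref{eq:intro}, since they do not distinguish W1 on the unit interval from TV.

\textbf{Estimation from Tests.}
That local entropy yields rates free of logarithms goes back to \citet{lecam73} and \citet{birge83}. Our estimator applies the minimum distance rule of \citet{yatracos85} (see also \citealp{dl01}) to successively finer local nets. \citet{neykov23} uses a similar descent in the Gaussian sequence model. Recent work studies selection among finitely many hypotheses in TV \citep{kst26}, and evaluation and identity testing under general IPMs \citep{aiyer26,bun26}. We do not know of an earlier result that gives the sharp dependence of the estimation risk on the dimension of a model or prior for every IPM.

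\textbf{Random Averages with Few Vectors.}
\citet{tj79} proved that the type 2 constant of an $m$-dimensional normed space is determined, up to a constant, by $m$ vectors. Theorem \ref{thm:few} is a statement of the same kind, with the logarithm of the number of functions in place of the dimension. We have not found it in the literature. \citet{mendelson14} studies random coordinate projections of subgaussian classes, an assumption that is not available here. One step of our proof is an $L_4$ covering bound. It combines Maurey's empirical method, an information bound in the style of \citet{yb99}, and the convex separation approach to entropy duality of \citet{bpst89} and \citet{amst04}. Related $L_p$ covering bounds are due to \citet{rv06}. We claim no novelty for that step, and prove it directly in the form we need.

\section{Problem Statement and Notation}\label{sec:ps}
Let $\mcX\subseteq\R^d$ be a Borel set and let $\D$ be the set of all distributions on $\mcX$, with the $\sigma$-field generated by the maps $\pi\mapsto\pi(A)$. Subsets of $\D$ are understood to be measurable. We write $\pi f=\int f\,\dd\pi$, and $\emp_n$ for the empirical distribution of a sample $\mathbf X=(X_1,\ldots,X_n)$. The letter $C$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal constants.

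\begin{definition}[Bounded IPM]
    Let $\mcF$ be a countable class of Borel functions on $\mcX$. Its IPM is the pseudo-metric $\rho(\mu,\nu)=\sup_{f\in\mcF}|\mu f-\nu f|$. We call $\rho$ bounded if
    \begin{align*}
        b:=\sup_{f\in\mcF}\sup_{x,y\in\mcX}|f(x)-f(y)|<\infty .
    \end{align*}
\end{definition}

Throughout, $\rho$ is a bounded IPM with $b>0$, so that $\diam(\D)=b$. We write $B(r,\nu)=\{\mu\in\D:\rho(\mu,\nu)\le r\}$. Countability of $\mcF$ serves only to make $\rho$ jointly measurable. The TV distance, W1 on a bounded set, and the Maximum Mean Discrepancy (MMD) of a bounded continuous kernel are all generated by countable classes. Without changing $\rho$, we assume that $\mcF=-\mcF$ and that all $f\in\mcF$ vanish at a fixed point $x_0\in\mcX$.

A target $\pi$ is drawn from a prior $\mcP$ on $\D$, and an estimator $\hpi_n\in\D$ is computed from $\mathbf X\sim\pi^{\otimes n}$. The Bayes risk and the unrestricted minimax risk are
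\begin{align*}
    R_{Bayes}(\hpi_n;\mcP)=\E_{\pi\sim\mcP}\E[\rho(\hpi_n,\pi)],\qquad
    M_n=\inf_{\hpi_n}\sup_{\pi\in\D}\E[\rho(\hpi_n,\pi)].
\end{align*}
The risk of a sampling algorithm is the risk of the distribution from which it samples. Our bounds pass through the following quantity, where $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

\begin{definition}[Normalized Rademacher complexity]\label{def:phi}
    For an integer $m\ge1$,
    \begin{align*}
        \Phi_m=\max_{1\le l\le m}\ \sup_{x_1,\ldots,x_l\in\mcX}\ \frac1{\sqrt l}\,\E\sup_{f\in\mcF}\Big|\sum_{i=1}^l\sigma_if(x_i)\Big|.
    \end{align*}
    The points need not be distinct.
\end{definition}

For all integers $a\ge1$ and $1\le l\le m$, and all $\pi\in\D$,
\begin{align}\label{eq:phi}
    \frac b2\le\sup_{f,x}|f(x)|=\Phi_1\le\Phi_m,\qquad
    \Phi_{am}\le\sqrt a\,\Phi_m,\qquad
    \E[\rho(\emp_l,\pi)]\le\frac{2\Phi_m}{\sqrt l}.
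\end{align}
For the second inequality, split $l'\le am$ points into $a$ blocks of sizes $l_j\le m$ and use $\sum_j\sqrt{l_j}\le\sqrt{al'}$. The third is symmetrization (Lemma \ref{lem:tools}).

\section{Sparse Dimension and Doubling}\label{sec:sparse}
We use the definition of \citet{gp26}, keeping its constant explicit.

\begin{definition}[Sparse Dimension]\label{def:sparse}
    A prior $\mcP$ is $(k,c)$-sparse if, whenever $\A\subseteq\D$ and $\epsilon\in(0,1]$, some $\B\subseteq\A$ has $\mcP(\B)\ge\epsilon\mcP(\A)$ and $\diam(\B)\le c\epsilon^{1/k}\diam(\A)$.
\end{definition}

A prior is $k$-sparse if it is $(k,c)$-sparse for some $c$. Increasing $c$ preserves the property, so we assume from now on that $k>0$, $c\ge2$ and $c^k\ge2$. Let $\mfP(k,c)$ be the set of $(k,c)$-sparse priors, and put
\begin{align*}
    K=\lfloor k\log_2c\rfloor\ge1,\qquad
    R_n^*(k,c)=\sup_{\mcP\in\mfP(k,c)}\ \inf_{\hpi_n}R_{Bayes}(\hpi_n;\mcP).
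\end{align*}
The infimum is inside because the learner knows the prior. \citet{gp26} state their lower bounds in the opposite order, which gives simply $M_n$ since every point mass on $\D$ is sparse. Their proofs use a single hard prior, and so apply in the order above as well.

Sparsity says that every ball has a small heavy subset somewhere. For estimation we need the heavy subset to lie around the target. Our first result shows that this is usually the case.

\begin{theorem}\label{thm:doubling}
    Let $\mcP$ be $(k,c)$-sparse. For all $0<r\le R$ and $t>0$,
    \begin{align*}
        \Pr_{\pi\sim\mcP}\Big(\mcP(B(R,\pi))\ge t\,\mcP(B(r,\pi))\Big)\le\frac2t\left(\frac{4cR}r\right)^k.
    \end{align*}
\end{theorem}
\begin{proof}
    Write $u(\pi)=\mcP(B(r,\pi))$. If $\A$ is non-empty and $D\ge\max(r,\diam(\A))$, then
    \begin{align}\label{eq:heavy}
        \mcP(\A)\le(cD/r)^k\sup_{\pi\in\A}u(\pi).
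    \end{align}
    Indeed, Definition \ref{def:sparse} with $\epsilon=(r/(cD))^k$ gives a subset of $\A$ with mass at least $\epsilon\mcP(\A)$ and diameter at most $r$. This subset lies in the $r$-ball around any of its points.

    Let $\bS_1$ be the event in the statement. We cover it greedily, as in Vitali's lemma. As long as $u$ is positive somewhere on $\bS_i$, choose $\pi_i\in\bS_i$ with $u(\pi_i)\ge\frac12\sup_{\bS_i}u$, and set
    \begin{align*}
        \A_i=\bS_i\cap B(2R,\pi_i),\qquad\bS_{i+1}=\bS_i\setminus\A_i.
    \end{align*}
    The points $\pi_i$ are more than $2R$ apart, so the balls $B(R,\pi_i)$ are disjoint. By \eqref{eq:heavy} with $D=4R$, and because $\pi_i\in\bS_1$,
    \begin{align*}
        \sum_i\mcP(\A_i)\le2\left(\frac{4cR}r\right)^k\sum_iu(\pi_i)
        \le\frac2t\left(\frac{4cR}r\right)^k\sum_i\mcP(B(R,\pi_i))\le\frac2t\left(\frac{4cR}r\right)^k.
    \end{align*}
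    The function $u$ vanishes on $\bS_1\setminus\bigcup_i\A_i$. This is clear if the process stops. Otherwise $\sum_iu(\pi_i)\le1$ forces $\sup_{\bS_i}u\to0$. By \eqref{eq:heavy} with $D=\max(r,b)$, this remaining set has mass zero.
\end{proof}

The next observation supplies the hard priors of Section \ref{sec:lbs}.

\begin{proposition}\label{prop:atoms}
    Suppose that every $\A$ with $\mcP(\A)>0$ contains a point of mass at least $c^{-k}\mcP(\A)$. Then $\mcP$ is $(k,c)$-sparse. In particular, every prior on at most $2^K$ distributions is $(k,c)$-sparse.
\end{proposition}
\begin{proof}
    If $\mcP(\A)=0$, take $\B=\emptyset$. Otherwise take $\B=\A$ when $\epsilon\ge c^{-k}$, and let $\B$ consist of the heavy point when $\epsilon<c^{-k}$.
\end{proof}

\begin{example}[Sparse priors with unrestricted support]
    For any distinct $\pi_1,\pi_2,\ldots\in\D$, the prior $\sum_{i\ge1}2^{-i}\delta_{\pi_i}$ is $(k,c)$-sparse, because the first $\pi_i$ in a set carries at least half of its mass. For W1 on $[0,1]^d$ the sequence can be dense in $\D$. Our upper bounds therefore cannot be obtained by applying a minimax bound to the support. For TV, let the $\pi_i$ be mutually singular. Then no likelihood ratio between distinct $\pi_i$ is bounded, and $\mcP(B(1,\pi_i))/\mcP(B(1/2,\pi_i))=2^i$. This prior is not doubling, and it shows that the decay $1/t$ in Theorem \ref{thm:doubling} cannot be improved.
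\end{example}

\section{Lower Bounds using Sparse Dimension}\label{sec:lbs}
The result of this section holds for estimators, and hence for sampling algorithms, since the law of a sampler is an estimator.

\begin{theorem}\label{thm:lower}
    For all integers $1\le m\le n$,
    \begin{align*}
        \sup_{\mcP}\inf_{\hpi_n}R_{Bayes}(\hpi_n;\mcP)\ge\frac{\Phi_m}{20\sqrt n},
    \end{align*}
    where the supremum is over priors on at most $2^m$ distributions. In particular, $R_n^*(k,c)\ge\Phi_{\min(n,K)}/(20\sqrt n)$.
\end{theorem}
\begin{proof}[Proof Sketch]
    We use Assouad's hypercube construction \citep[see][]{tsybakov09}. The masses of $l\le m$ points are perturbed with random signs, by a relative amount of order $\sqrt{l/n}$. Two independent posterior draws then disagree on each sign with constant probability, and their difference is a symmetric random sum. Jensen's inequality compares this sum with the one in Definition \ref{def:phi}, so the loss need not split over coordinates. Appendix \ref{app:lower} contains the full proof.
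\end{proof}

Taking $m=n$ and using \eqref{eq:phi} gives the familiar relation between Rademacher complexity and distribution-free estimation, in the following form.

\begin{corollary}\label{cor:minimax}
    For every $m\ge1$,
    \begin{align*}
        \frac{\Phi_m}{20\sqrt m}\le M_m\le\sup_{\pi\in\D}\E[\rho(\emp_m,\pi)]\le\frac{2\Phi_m}{\sqrt m}.
    \end{align*}
\end{corollary}

\section{Upper Bounds using Sparse Dimension}\label{sec:ub}
We begin with a standard observation that transfers upper bounds to sampling. Consider the algorithm that draws a distribution from the posterior and then draws a point from that distribution. It samples from the posterior mean $\bar\pi_n=\E[\pi\mid\mathbf X]$.

\begin{proposition}\label{prop:sampler}
    For every prior $\mcP$ and estimator $\hpi_n$, $R_{Bayes}(\bar\pi_n;\mcP)\le2R_{Bayes}(\hpi_n;\mcP)$.
\end{proposition}
\begin{proof}
    For each $f\in\mcF$ we have $|\bar\pi_nf-\hpi_nf|\le\E[\rho(\pi,\hpi_n)\mid\mathbf X]$. Hence $\E[\rho(\bar\pi_n,\hpi_n)]\le R_{Bayes}(\hpi_n;\mcP)$, and the triangle inequality finishes the proof.
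\end{proof}

Our estimator compares about $2^{O(K)}$ candidates at a time, using one function from $\mcF$ for each pair. A union bound over these functions gives an error of order $b\sqrt{K/n}$, while uniform convergence over all of $\mcF$ gives $\Phi_n/\sqrt n$. To match Theorem \ref{thm:lower} we need $\Phi_K/\sqrt n$, which can be much smaller than both. The following theorem provides it.

\begin{theorem}\label{thm:few}
    Let $m\ge1$ be an integer and let $G\subseteq\mcF$ have at most $2^m$ elements. For all $n\ge1$ and $x_1,\ldots,x_n\in\mcX$,
    \begin{align*}
        \frac1{\sqrt n}\,\E\max_{f\in G}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|\le C\,\Phi_m.
    \end{align*}
\end{theorem}
\begin{proof}[Proof Sketch]
    We pass to Gaussian averages and draw $m$ of the $n$ points at random. The obstacle is that this subsample may shrink $L_2$ distances between functions that differ on few points. For each $s$ with $4^s\le m$, we partition $G$ into $\exp(C4^s)$ cells of diameter $C\Phi_m2^{-s}$ in $L_4$. Control of fourth moments limits the shrinkage within a cell to $C\Phi_m2^{-s}(4^s/m)^{1/6}$. We restore the lost distances by adding an independent Gaussian variable for each cell, and then apply the Sudakov--Fernique inequality. The added variables cost $C\Phi_m\sum_s(4^s/m)^{1/6}\le C\Phi_m$. Appendix \ref{app:few} contains the full proof.
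\end{proof}

To allow for a misspecified prior, let $W_\rho(\mcP,\mcQ)$ be the infimum of $\E[\rho(\pi,\pi^*)]$ over couplings of $\pi\sim\mcP$ and $\pi^*\sim\mcQ$.

\begin{theorem}\label{thm:upper}
    Let $\mcP$ be $(k,c)$-sparse and let $n\ge1$. There is an estimator $\hpi_n$ such that, for every prior $\mcQ$ on $\D$,
    \begin{align*}
        R_{Bayes}(\hpi_n;\mcQ)\le C\,\frac{\Phi_{\min(n,K)}}{\sqrt n}+160\,W_\rho(\mcP,\mcQ).
    \end{align*}
\end{theorem}
\begin{proof}[Proof Sketch]
    For $n\le K$ the empirical distribution suffices. Otherwise consider the scales $r_j=2^j\Phi_K/\sqrt n$. At scale $r_j$, Theorem \ref{thm:doubling} lets us discard prior mass $4^{-j}$ so that the rest has a net with only $2^{O(K+j)}$ points in any ball of radius $5r_j$. We move from coarse to fine scales, each time choosing a nearby net point by the minimum distance rule. By Theorem \ref{thm:few}, scale $r_j$ fails with probability $O((j+1)4^{-j})$ when $\mcQ=\mcP$. A failure costs only $O(r_j)$, because the later moves shrink geometrically, so the expected error is $O(r_0)$. Appendix \ref{app:upper} contains the full proof.
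\end{proof}

We can now state the main result.

\begin{theorem}[Sharp Bayes risk]\label{thm:main}
    Let $\rho$ be any bounded IPM, let $c\ge2$, $c^k\ge2$ and $n\ge1$, and put $m=\min(n,\lfloor k\log_2c\rfloor)$. Then
    \begin{align*}
        R_n^*(k,c)\asymp\frac{\Phi_m}{\sqrt n}\asymp\sqrt{\frac mn}\;M_m.
    \end{align*}
    Under every $(k,c)$-sparse prior, the posterior mean has Bayes risk at most $C\sqrt{m/n}\,M_m$.
\end{theorem}
\begin{proof}
    The first equivalence follows from Theorem \ref{thm:lower} and from Theorem \ref{thm:upper} with $\mcQ=\mcP$. The second is Corollary \ref{cor:minimax}. The last claim follows from Proposition \ref{prop:sampler}.
\end{proof}

Specializing to TV closes the gap in \citet{gp26}.

\begin{corollary}\label{cor:tv}
    For the TV distance, $R_n^*(k,c)\le C\min(1,\sqrt{k\log c/n})$. This bound is tight up to a universal constant whenever $|\mcX|>\min(n,K)$.
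\end{corollary}
\begin{proof}
    Take $\mcF=\{\pm(\id_A-\id_A(x_0))\}$, where $A$ ranges over a countable algebra that generates the Borel sets. Then $\Phi_m\le\sqrt m$. Such an algebra separates points, so it realizes every subset of a finite set. Choosing $m$ distinct points other than $x_0$, and letting $A$ pick out those with the majority sign, gives $\Phi_m\ge\sqrt m/2$.
\end{proof}

\begin{corollary}\label{cor:w1}
    For the W1 distance on $[0,1]^d$ with the Euclidean norm, and $m=\min(n,K)$,
    \begin{align*}
        R_n^*(k,c)\asymp\frac1{\sqrt n}\cdot
        \begin{cases}
            1,&d=1,\\
            \sqrt{1+\log m},&d=2,\\
            \sqrt d\;m^{1/2-1/d},&d\ge3.
        \end{cases}
    \end{align*}
\end{corollary}
\begin{proof}
    By Theorem \ref{thm:main} and Corollary \ref{cor:minimax}, it is enough to find the order of $\sup_\pi\E[\rho(\emp_m,\pi)]$. \citet[Theorem 3 and Equation 12 of the arXiv version]{bl21} bound it by $2/\sqrt m$, $10\sqrt{(1+\log m)/m}$ and $16\sqrt d\,m^{-1/d}$ in the three cases.

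    For $d=1$, and for $d=2$ with $m=1$, the matching lower bound follows from $\Phi_m\ge b/2$. For $d=2$ and $m\ge2$, two independent uniform samples of size $m$ have empirical distributions at expected W1 distance of order $\sqrt{\log m/m}$ \citep{akt84}, and the triangle inequality applies. For $d\ge3$, a ball of radius $r$ has volume at most $(5r/\sqrt d)^d$. Thus $m$ balls of radius $r=\sqrt d\,m^{-1/d}/10$ cover at most half of the cube, and every distribution on $m$ points is at distance at least $r/2$ from the uniform distribution.
\end{proof}

For fixed $d$ and $c$, these rates are of smaller order than $\sqrt{k/n}$ as $k$ grows. This is consistent with the W1 lower bound of \citet{gp26}, which requires $k$ points whose separation does not shrink with $k$. A fixed cube has no such configuration for large $k$.

\begin{example}[Maximum Mean Discrepancy]
    For the MMD, the supremum over $f$ in Definition \ref{def:phi} equals $\|\sum_i\sigma_iv_i\|$ for vectors $v_i$ of norm at most $\Phi_1$ in a Hilbert space. Computing the second moment gives $\Phi_m=\Phi_1$. Hence $R_n^*(k,c)\asymp b/\sqrt n$ for all $k$ and $c$. The MMD and TV thus realize the two ends of the range $\Phi_1\le\Phi_m\le\sqrt m\,\Phi_1$, up to constants.
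\end{example}

\section{Discussion and Future Work}
We have shown that, for any bounded IPM, the worst-case Bayes risk under sparse priors is determined by the unrestricted minimax risk at a single sample size. The ambient dimension enters only through that number. Boundedness cannot be dropped, since the two-point priors in the proof of Theorem \ref{thm:lower} have arbitrarily large risk when $b=\infty$. Finding the rate for W1 on $\R^d$ under moment conditions is a natural next question.

Our guarantees are statistical. The universal constant in Theorem \ref{thm:few} is large, and we give no efficient way to build the nets or to sample from the posterior. Theorem \ref{thm:upper} also bears on the problem of learning the prior, which \citet{gp26} raise. It shows that a $(k,c)$-sparse approximation of the true prior retains the optimal rate once its $W_\rho$ error is of the order of that rate. How many earlier tasks are needed to reach the optimal rate remains open.

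\appendix
\section{Information Theoretic Lower Bounds}
\subsection{Background on Testing}
We use two classical bounds on the error of a test \citep[see][Chapter 2]{tsybakov09}.

\begin{lemma}\label{lem:testing}
    Draw an index $i$ uniformly from $\{1,\ldots,N\}$, where $N\ge2$, and draw an observation from $P_i$. Let $p$ be the error probability of any, possibly randomized, guess of $i$.
    \begin{enumerate}
        \item (Le Cam and Pinsker) If $N=2$, then $p\ge\frac12\big(1-\sqrt{D_{KL}(P_1\|P_2)/2}\big)$.
        \item (Fano) For every distribution $Q$, $p\ge1-\big(\max_iD_{KL}(P_i\|Q)+\log2\big)/\log N$.
    \end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
    Fix $l\le m$ and $x_1,\ldots,x_l\in\mcX$, and put $\delta=\sqrt{l/(6n)}<1/2$. For $\theta\in\{-1,1\}^l$ define
    \begin{align*}
        \pi_\theta=\frac1{2l}\sum_{i=1}^l\big[(1+\delta\theta_i)\delta_{x_i}+(1-\delta\theta_i)\delta_{x_0}\big],
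    \end{align*}
    where $\delta_x$ is the point mass at $x$. Let $\mcP$ be the law of $\pi_\theta$ for uniform $\theta$. It is carried by at most $2^m$ distributions.

    A sample from $\pi_\theta$ can be generated as follows. Draw $I$ uniformly from $\{1,\ldots,l\}$, draw a sign $S$ with mean $\delta\theta_I$, and output $x_I$ if $S=1$ and $x_0$ otherwise. Let $\mathbf Y$ consist of the $n$ pairs $(I,S)$, so that $\mathbf X$ is a function of $\mathbf Y$. The likelihood of $\mathbf Y$ factorizes over the coordinates of $\theta$, and so these coordinates are independent given $\mathbf Y$.

    Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathbf Y$, and put $D_i=(\theta_i-\theta_i')/2$. For any estimator, $(\hpi_n,\theta)$ and $(\hpi_n,\theta')$ have the same law. The triangle inequality and $f(x_0)=0$ give
    \begin{align}\label{eq:copy}
        R_{Bayes}(\hpi_n;\mcP)\ge\frac12\E[\rho(\pi_\theta,\pi_{\theta'})]=\frac\delta{2l}\,\E\sup_{f\in\mcF}\Big|\sum_{i=1}^lD_if(x_i)\Big|.
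    \end{align}

    By symmetry, $q=\E|D_i|=\Pr(\theta_i'\ne\theta_i)$ does not depend on $i$. If two sign vectors differ in one coordinate, the KL divergence between the corresponding laws of $\mathbf Y$ is
    \begin{align*}
        \frac nl\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}l=\frac12.
    \end{align*}
    Since $\theta_i'$ is a randomized guess of $\theta_i$ based on $\mathbf Y$, conditioning on the other coordinates of $\theta$ and applying Lemma \ref{lem:testing} gives $q\ge1/4$.

    Given $\mathbf Y$, the $D_i$ are independent and symmetric. Thus $(D_i)_i$ has the law of $(\sigma_i|D_i|)_i$, with the signs $\sigma_i$ independent of $D$. Averaging over $D$ inside the supremum in \eqref{eq:copy}, Jensen's inequality yields
    \begin{align*}
        R_{Bayes}(\hpi_n;\mcP)\ge\frac{q\delta}{2l}\,\E\sup_{f\in\mcF}\Big|\sum_{i=1}^l\sigma_if(x_i)\Big|
        \ge\frac1{8\sqrt{6n}}\cdot\frac1{\sqrt l}\,\E\sup_{f\in\mcF}\Big|\sum_{i=1}^l\sigma_if(x_i)\Big|.
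    \end{align*}
    Take the supremum over $l$ and the points, and use $8\sqrt6<20$. The bound on $R_n^*(k,c)$ follows from Proposition \ref{prop:atoms}.
\end{proof}

\section{Empirical Process Upper Bounds}
\subsection{Background on Empirical Processes}
The following facts can be found in \citet{lt91} and \citet{blm13}. Below, $g_1,g_2,\ldots$ are independent standard Gaussian variables.

\begin{lemma}\label{lem:tools}
    \leavevmode
    \begin{enumerate}
        \item (Symmetrization) For a countable class $G$ of bounded functions and i.i.d.\ $X_i\sim\pi$,
        $\E\sup_{f\in G}|\emp_nf-\pi f|\le\frac2n\E\sup_{f\in G}|\sum_i\sigma_if(X_i)|$.
        \item (Contraction) If $T\subset\R^n$ is finite and $\psi$ is $L$-Lipschitz with $\psi(0)=0$, then
        $\E\max_{t\in T}|\sum_i\sigma_i\psi(t_i)|\le2L\,\E\max_{t\in T}|\sum_i\sigma_it_i|$.
        \item (Signs and Gaussians) For finite $T\subset\R^n$,
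        $\E\max_{t\in T}|\sum_i\sigma_it_i|\le2\,\E\max_{t\in T}|\sum_ig_it_i|$. Also, $\E\max_{i\le N}g_i\le\sqrt{2\log N}$.
        \item (Sudakov--Fernique) If centered Gaussian processes on a finite set satisfy $\E(\Gamma_s-\Gamma_t)^2\le\E(\Gamma'_s-\Gamma'_t)^2$ for all $s,t$, then $\E\max_t\Gamma_t\le\E\max_t\Gamma'_t$.
        \item (Efron--Stein) If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $\beta$, then $\mathrm{Var}(Z)\le n\beta^2/2$.
    \end{enumerate}
\end{lemma}

\subsection{Covering Numbers in \texorpdfstring{$L_4$}{L4}}\label{app:cover}
Fix $m\ge1$ and a finitely supported distribution $\mu$. We abbreviate $\Phi=\Phi_m$, identify functions that agree on the support of $\mu$, and write $\|\cdot\|_p$ for the norm of $L_p(\mu)$. We first cover the unit ball of the dual space $L_{4/3}(\mu)$ in the seminorm $\|h\|_*=\sup_{f\in\mcF}|\mu(hf)|$.

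\begin{lemma}\label{lem:dual}
    For each integer $1\le l\le m$ there is a set $V$ of at most $e^{12l}$ functions, each with $\|v\|_{4/3}\le2$, such that every $h$ with $\|h\|_{4/3}\le1$ satisfies $\|h-v\|_*\le16\Phi/\sqrt l$ for some $v\in V$.
\end{lemma}
\begin{proof}
    Let $U=\{h\ge0:\|h\|_{4/3}\le1\}$. For $h\in U$ we have $\mu h\le1$, so
    \begin{align*}
        \nu_h(A)=\int_Ah\,\dd\mu+(1-\mu h)\,\delta_{x_0}(A)
    \end{align*}
    defines a distribution. Since $f(x_0)=0$ for all $f\in\mcF$, we have $\rho(\nu_h,\nu_{h'})=\|h-h'\|_*$. Put $\bar\mu=(\mu+\delta_{x_0})/2$. The log-sum inequality and the bound $\log h\le(3/e)h^{1/3}$ give
    \begin{align*}
        D_{KL}(\nu_h\|\bar\mu)\le\mu\big(h\log(2h)\big)+(1-\mu h)\log\big(2(1-\mu h)\big)\le\log2+\frac3e<2.
    \end{align*}

    Suppose that $h_1,\ldots,h_N\in U$ are pairwise more than $8\Phi/\sqrt l$ apart in $\|\cdot\|_*$. By \eqref{eq:phi} and Markov's inequality, the empirical distribution of $l$ samples from $\nu_{h_i}$ is within $4\Phi/\sqrt l$ of $\nu_{h_i}$ with probability at least $1/2$. On that event, the nearest of the $N$ distributions is the correct one. Fano's inequality with $Q=\bar\mu^{\otimes l}$ therefore gives $\log N\le2(2l+\log2)\le6l$.

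    A maximal separated set $V_+\subseteq U$ thus has at most $e^{6l}$ elements, and it covers $U$ at radius $8\Phi/\sqrt l$. Take $V=V_+-V_+$, and approximate the positive and negative parts of $h$ separately.
\end{proof}

We next turn this into a cover of the functions themselves, using uniform convexity as in \citet{bpst89} and \citet{amst04}.

\begin{lemma}\label{lem:halving}
    Let $\mcC\subset L_4(\mu)$ be the convex hull of a finite subset of $\mcF$. Let $1\le l\le m$ be an integer and put $a=64\Phi/\sqrt l$. For every $u_0\in\mcC$, the set $\{f\in\mcC:\|f-u_0\|_4\le2a\}$ is covered by at most $\exp(C_1l)$ balls of $L_4$ radius $a$ with centers in $\mcC$, where $C_1=13\cdot2^{15}$.
\end{lemma}
\begin{proof}
    Take $V$ from Lemma \ref{lem:dual}. If $f,u\in\mcC$ and $\|f-u\|_4>a$, then by duality some $h$ with $\|h\|_{4/3}\le1$ has $\mu(h(f-u))>a$. Its approximation $v\in V$ satisfies
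    \begin{align}\label{eq:cut}
        \mu(v(f-u))\ge a-2\cdot\frac{16\Phi}{\sqrt l}=\frac a2.
    \end{align}

    Fix $f\in\mcC$ with $\|f-u_0\|_4\le2a$, and start from $\mcC_0=\mcC$. Given a compact convex set $\mcC_t$ containing $f$, let $u_t$ be its unique point nearest to $u_0$ in $L_4$. For $t=0$ this is $u_0$ itself. If $\|f-u_t\|_4\le a$, stop. Otherwise choose $v_t\in V$ that satisfies \eqref{eq:cut} with $u=u_t$, and put
    \begin{align*}
        \mcC_{t+1}=\{u\in\mcC_t:\mu(v_t(u-u_t))\ge a/2\}.
    \end{align*}
    This set still contains $f$. Since $\|v_t\|_{4/3}\le2$, H\"older's inequality gives $\|u_{t+1}-u_t\|_4\ge a/4$.

    Let $x=u_{t+1}-u_0$ and $y=u_t-u_0$. The midpoint of $u_t$ and $u_{t+1}$ lies in $\mcC_t$, so $\|(x+y)/2\|_4\ge\|y\|_4$. Integrating the pointwise inequality $(\frac{x+y}2)^4+(\frac{x-y}2)^4\le\frac{x^4+y^4}2$, we obtain
    \begin{align*}
        \|u_{t+1}-u_0\|_4^4\ge\|u_t-u_0\|_4^4+\frac18\|u_{t+1}-u_t\|_4^4\ge\|u_t-u_0\|_4^4+2^{-11}a^4.
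    \end{align*}
    On the other hand, $\|u_t-u_0\|_4\le\|f-u_0\|_4\le2a$ for all $t$. The process therefore stops at some $t\le2^{15}$. The final point $u_t$ depends on $f$ only through the word $(v_0,\ldots,v_{t-1})$, and there are at most $(|V|+1)^{2^{15}}\le\exp(C_1l)$ such words. The final points are the required centers.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}\label{app:few}
\begin{proof}
    Let $\mu=\frac1n\sum_i\delta_{x_i}$ and $H=G\cup(-G)$, and keep the notation of Appendix \ref{app:cover}. The Gaussian process $\Gamma_f=n^{-1/2}\sum_{i\le n}g_if(x_i)$ has $\E(\Gamma_f-\Gamma_{f'})^2=\|f-f'\|_2^2$. By Lemma \ref{lem:tools}, it suffices to show that $\E\max_{f\in H}\Gamma_f\le C\Phi$.

    \medskip\noindent\textbf{1. Constructing nested partitions.}
    Let $S=\lfloor\log_4m\rfloor$ and $a_s=64\Phi2^{-s}$. Let $\mcC$ be the convex hull of $H$. By \eqref{eq:phi}, $H$ lies in the $L_4$ ball of radius $a_0$ around $0\in\mcC$. Applying Lemma \ref{lem:halving} in turn with $l=4,4^2,\ldots,4^S$ gives nested partitions $\mcT_0=\{H\},\mcT_1,\ldots,\mcT_S$ of $H$. Each cell of $\mcT_s$ lies in an $L_4$ ball of radius $a_s$ centered in $\mcC$, and
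    \begin{align}\label{eq:cells}
        \log|\mcT_s|\le2C_14^s.
    \end{align}
    Let $\mcT_{S+1}$ be the partition into singletons. Since $|H|\le2^{m+1}$ and $m+1\le4^{S+1}$, \eqref{eq:cells} also holds for $s=S+1$.

    \medskip\noindent\textbf{2. Bounding the distance lost by subsampling.}
    Draw $Y_1,\ldots,Y_m$ independently from $\mu$, and let $\mu_m$ be their empirical distribution. For $0\le s\le S$ define
    \begin{gather*}
        q_s=4^s/m\le1,\qquad T_s=a_sq_s^{-1/6},\qquad\psi_s(z)=\min(z^2,T_s^2),\\
        \Delta_s=\max_{f,f'\in H}\big|\mu(\psi_s(f-f'))-\mu_m(\psi_s(f-f'))\big|.
    \end{gather*}
    The function $\psi_s$ is $2T_s$-Lipschitz and vanishes at $0$. Symmetrization, contraction and the triangle inequality give
    \begin{align*}
        \E\Delta_s\le\frac{16T_s}m\,\E\max_{f\in H}\Big|\sum_{i=1}^m\sigma_if(Y_i)\Big|\le\frac{16T_s\Phi}{\sqrt m}=\frac14a_s^2q_s^{1/3},
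    \end{align*}
    where we used $\Phi/\sqrt m=a_sq_s^{1/2}/64$.

    For all real $z$ we have $\psi_s(z)\le z^2\le\psi_s(z)+z^4/T_s^2$. If $f$ and $f'$ share a cell of $\mcT_s$, then $\|f-f'\|_4\le2a_s$, and hence
    \begin{align}\label{eq:loss}
        \|f-f'\|_2^2\le\mu_m\big((f-f')^2\big)+\tau_s^2,\qquad\text{where }\tau_s=\Big(\Delta_s+\frac{16a_s^4}{T_s^2}\Big)^{1/2}.
    \end{align}
    Since $\E\tau_s^2\le17a_s^2q_s^{1/3}$, we have
    \begin{align}\label{eq:tau}
        \E\tau_s\le C\,\Phi\,2^{-s}q_s^{1/6}.
    \end{align}

    \medskip\noindent\textbf{3. Comparing Gaussian processes.}
    Take further independent standard Gaussian variables $\xi_{s,A}$, for $0\le s\le S$ and $A\in\mcT_{s+1}$. Write $A_s(f)$ for the cell of $\mcT_s$ that contains $f$. Conditionally on $Y_1,\ldots,Y_m$, the process
    \begin{align*}
        \Gamma'_f=\frac1{\sqrt m}\sum_{i=1}^mg_if(Y_i)+\sum_{s=0}^S\tau_s\,\xi_{s,A_{s+1}(f)}
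    \end{align*}
    is centered Gaussian. For distinct $f,f'\in H$, let $s\le S$ be the last level at which they share a cell. Then $A_{s+1}(f)\ne A_{s+1}(f')$, so the conditional variance of $\Gamma'_f-\Gamma'_{f'}$ is at least $\mu_m((f-f')^2)+2\tau_s^2$. By \eqref{eq:loss}, this is at least $\|f-f'\|_2^2$. We apply the Sudakov--Fernique inequality for each value of $(Y_1,\ldots,Y_m)$ and then average, which gives
    \begin{align}\label{eq:sf}
        \E\max_{f\in H}\Gamma_f\le\frac1{\sqrt m}\,\E\max_{f\in H}\sum_{i=1}^mg_if(Y_i)+\sum_{s=0}^S\E[\tau_s]\sqrt{2\log|\mcT_{s+1}|}.
    \end{align}
    By \eqref{eq:cells} and \eqref{eq:tau}, the last sum is at most $C\Phi\sum_{s\le S}q_s^{1/6}$. This is a geometric series with $q_S\le1$, so it is at most $C\Phi$.

    \medskip\noindent\textbf{4. Returning to random signs.}
    The first term of \eqref{eq:sf} is handled by the usual multiplier argument. Write $g_i=\sigma_i\int_0^\infty\id(|g_i|>t)\,\dd t$, where the sign $\sigma_i$ is independent of $|g_i|$. Let $N_t\le m$ be the number of indices with $|g_i|>t$. Averaging over the signs first and using Definition \ref{def:phi},
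    \begin{align*}
        \E\max_{f\in H}\sum_{i=1}^mg_if(Y_i)\le\Phi\int_0^\infty\E\sqrt{N_t}\,\dd t\le\Phi\sqrt m\int_0^\infty\sqrt{\Pr(|g_1|>t)}\,\dd t\le C\Phi\sqrt m.
    \end{align*}
    Both terms of \eqref{eq:sf} are thus at most $C\Phi$.
\end{proof}

We will use the theorem in the following form.

\begin{lemma}\label{lem:second}
    Let $G\subseteq\mcF$ have at most $2^m$ elements, let $\mathbf X\sim\pi^{\otimes n}$, and put $Z=\max_{f\in G}|\emp_nf-\pi f|$. Then $\E Z^2\le C\Phi_m^2/n$.
\end{lemma}
\begin{proof}
    Symmetrization and Theorem \ref{thm:few} give $\E Z\le C\Phi_m/\sqrt n$. Changing one sample changes $Z$ by at most $b/n$, so $\mathrm{Var}(Z)\le b^2/(2n)\le2\Phi_m^2/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
    If $n\le K$, take $\hpi_n=\emp_n$ and apply \eqref{eq:phi}. Assume from now on that $n>K$. Put $r_j=2^j\Phi_K/\sqrt n$, and let $J$ be the least non-negative integer with $r_J\ge b$. A maximum over an empty set of functions is taken to be $0$.

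    \medskip\noindent\textbf{1. Constructing nets with few points in each ball.}
    For $0\le j<J$ let $t_j=2\cdot4^j(1760c)^k$ and
    \begin{align*}
        \bG_j=\big\{\pi\in\D:\mcP(B(11r_j,\pi))<t_j\,\mcP(B(r_j/40,\pi))\big\}.
    \end{align*}
    Theorem \ref{thm:doubling}, with $R/r=440$, gives
    \begin{align}\label{eq:good}
        \mcP(\D\setminus\bG_j)\le4^{-j}.
    \end{align}
    Let $\mcN_j$ be a maximal subset of $\bG_j$ whose points are more than $r_j/20$ apart. Every point of $\bG_j$ is within $r_j/20$ of some point of $\mcN_j$. The balls $B(r_j/40,\nu)$ for $\nu\in\mcN_j$ are disjoint and have positive mass, so $\mcN_j$ is countable.

    Every ball of radius $5r_j$ contains fewer than $t_j$ points of $\mcN_j$. To see this, let $\nu_1,\ldots,\nu_N$ be distinct net points in such a ball, and let $\A=\bigcup_iB(r_j/40,\nu_i)$. For each $i$ we have $\A\subseteq B(11r_j,\nu_i)$, and so $\mcP(\A)<t_j\mcP(B(r_j/40,\nu_i))$. Summing over $i$ gives $N\mcP(\A)<t_j\mcP(\A)$, which proves the claim.

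    Since $c\ge2$, we have $k\log_2(1760c)\le12k\log_2c\le24K$. Therefore
    \begin{align}\label{eq:count}
        t_j^2\le2^{2+4j+48K}\le2^{50(j+1)K}.
    \end{align}

    \medskip\noindent\textbf{2. Defining the estimator.}
    For each pair $\nu,\nu'\in\bigcup_j\mcN_j$, fix a witness $f_{\nu,\nu'}\in\mcF$ with $|\nu f_{\nu,\nu'}-\nu'f_{\nu,\nu'}|\ge\rho(\nu,\nu')/2$. For a finite set $\bL$ of net points and a signed measure $\lambda$, write
    \begin{align*}
        \|\lambda\|_{\bL}=\max_{\nu,\nu'\in\bL}|\lambda f_{\nu,\nu'}|.
    \end{align*}
    Start from $\hnu_J=\delta_{x_0}$. For $j=J-1,\ldots,0$, form the finite list $\bL_j=\mcN_j\cap B(3r_j,\hnu_{j+1})$. If it is empty, set $\hnu_j=\hnu_{j+1}$. Otherwise let $\hnu_j$ minimize $\|\nu-\emp_n\|_{\bL_j}$ over $\nu\in\bL_j$, with ties broken by a fixed enumeration. The estimator is $\hpi_n=\hnu_0$. It is determined by finitely many comparisons of measurable functions of $\mathbf X$, and it does not depend on $\mcQ$. In all cases,
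    \begin{align}\label{eq:move}
        \rho(\hnu_j,\hnu_{j+1})\le3r_j.
    \end{align}

    \medskip\noindent\textbf{3. Analyzing one scale.}
    Fix a coupling of $\pi\sim\mcP$ and $\pi^*\sim\mcQ$. Given this pair, draw $\mathbf X\sim(\pi^*)^{\otimes n}$. Put
    \begin{align*}
        \eta=\rho(\pi,\pi^*),\qquad Z_j=\|\emp_n-\pi^*\|_{\mcN_j\cap B(5r_j,\pi^*)}.
    \end{align*}
    Call $j\in\{0,\ldots,J-1\}$ good if $\pi\in\bG_j$, $\eta\le r_j/20$ and $Z_j\le r_j/8$. We claim that
    \begin{align}\label{eq:step}
        j\text{ is good and }\rho(\hnu_{j+1},\pi^*)\le2r_j\quad\Longrightarrow\quad\rho(\hnu_j,\pi^*)\le r_j.
    \end{align}
    Under these hypotheses, some $\nu\in\mcN_j$ has $\rho(\nu,\pi^*)\le r_j/20+\eta\le r_j/10$. The triangle inequality shows that $\nu\in\bL_j\subseteq B(5r_j,\pi^*)$. By the choice of the witnesses and the minimality of $\hnu_j$,
    \begin{align*}
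        \rho(\hnu_j,\nu)\le2\|\hnu_j-\nu\|_{\bL_j}\le4\|\nu-\emp_n\|_{\bL_j}\le4\rho(\nu,\pi^*)+4Z_j.
    \end{align*}
    Thus $\rho(\hnu_j,\pi^*)\le5\rho(\nu,\pi^*)+4Z_j\le r_j$, which proves \eqref{eq:step}.

    The set of functions that defines $Z_j$ is determined by $\pi^*$ alone, and it has at most $t_j^2$ elements. We may therefore apply Lemma \ref{lem:second} conditionally on $(\pi,\pi^*)$. Together with \eqref{eq:count} and \eqref{eq:phi}, it gives
    \begin{align*}
        \E Z_j^2\le C\,\Phi_{50(j+1)K}^2/n\le C(j+1)r_0^2.
    \end{align*}
    By Markov's inequality,
    \begin{align}\label{eq:dev}
        \Pr(Z_j>r_j/8)\le C(j+1)4^{-j}.
    \end{align}

    \medskip\noindent\textbf{4. Summing over scales.}
    Initially $\rho(\hnu_J,\pi^*)\le b\le r_J$. If every index is good, \eqref{eq:step} gives $\rho(\hpi_n,\pi^*)\le r_0$. Otherwise let $j$ be the largest index that is not good. Then \eqref{eq:step} gives $\rho(\hnu_{j+1},\pi^*)\le2r_j$, and \eqref{eq:move} gives
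    \begin{align*}
        \rho(\hpi_n,\pi^*)\le2r_j+3\sum_{i=0}^jr_i\le8r_j.
    \end{align*}
    If $\eta>r_j/20$, this is at most $160\eta$. Hence, in every case,
    \begin{align*}
        \rho(\hpi_n,\pi^*)\le r_0+160\eta+8\sum_{j=0}^{J-1}r_j\big[\id(\pi\notin\bG_j)+\id(Z_j>r_j/8)\big].
    \end{align*}
    Taking expectations and using \eqref{eq:good} and \eqref{eq:dev},
    \begin{align*}
        R_{Bayes}(\hpi_n;\mcQ)\le r_0+160\,\E\eta+Cr_0\sum_{j\ge0}(j+1)2^{-j}\le C\,\frac{\Phi_K}{\sqrt n}+160\,\E\eta.
    \end{align*}
    The theorem follows by taking the infimum over couplings.
\end{proof}

\end{document}
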